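# Sharp Tails for One-Shot Magnitude Pruning, Uniformly in the Pruning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the distribution of the energy that a random neuron retains when its $k$ smallest weights out of $n$ are deleted. In the Gamma model of Koyuncu (2026), which includes isotropic Gaussian weights, we give an explicit formula for both tails. Once $N=\min(k,n-k)$ exceeds a constant, the formula is correct within a constant factor over the entire support. Its relative error is $O(N^{-1/2})$ down to probabilities $e^{-O(N)}$. The constants depend only on the Gamma shape, so the pruning rate may approach zero or one at any speed. For arbitrary i.i.d. weights, we prove a finite-sample bound with the exact large deviation exponent and no moment assumption. We also find the exact compute–error curve of the conditional perceptron.

## 1 Introduction

Large neural networks are often made cheaper by deleting their smallest weights once, without retraining. A basic question is how far this operation turns a weight vector. Let $G_{(1)}\le\cdots\le G_{(n)}$ be the ordered squared weights of a neuron. After the $k$ smallest are deleted, the squared cosine similarity between the original and pruned vectors is

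$$\Xi\triangleq\frac{G_{(k+1)}+\cdots+G_{(n)}}{G_1+\cdots+G_n}.\tag{1}$$

The main theorem of Koyuncu (2026, Theorem 2.1) treats i.i.d. Gamma variables and $k=\lceil qn\rceil$ with $q$ fixed. It identifies the limit $\tau_q$ of $\Xi$ and shows, for small $\epsilon$ and $n\ge C/\epsilon$, that

$$\mathbb P(|\Xi-\tau_q|\ge\epsilon)\le Cn^{-1/2}+4e^{-cn\epsilon^2},\tag{2}$$

with constants that depend on $q$. For fixed $\epsilon$, this bound decays only polynomially. For Gaussian weights, concentration on the sphere already gives an exponential bound, but that bound does not see the pruning rate. The finer approximations known for trimmed sums either fix the trimming fraction or stay near the center of the distribution (Appendix D). This paper finds the tail probability itself, uniformly in both the pruning rate and the deviation. Its contributions are the following:

- **Static neurons.** We replace (2) by matching upper and lower estimates over the whole support. They yield an explicit transformation that makes $\Xi$ nearly standard normal at every scale.
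- **Arbitrary weights.** We bound both tails for every weight distribution, and show that the exponents are exact for continuous distributions. Retaining less energy than predicted is exponentially unlikely even for heavy-tailed weights.
- **Adaptive neurons.** We compute the overlap between the teacher and the pruned student, which Koyuncu (2026) left open. The resulting exact compute–error exponent is more than twice the one obtained there.

Sections 2–4 state these results, and Section 5 discusses their scope. Appendices A–C contain the proofs. Appendix D reviews earlier work and credits the techniques used.

## 2 Static Neurons

Let $G_1,\ldots,G_n$ be i.i.d. $\mathrm{Gamma}(s,\theta)$. Since $\Xi$ is scale invariant, we take $\theta=1$. A weight vector uniform on the sphere corresponds to $s=1/2$. Put

$$m=n-k,\qquad q=k/n,\qquad p=1-q,\qquad N=\min(k,m).$$

Then $p<\Xi<1$ almost surely. Let $\omega_q$ be the $q$-quantile of $G_1$, and let $\tau_q=\Gamma(s+1,\omega_q)/\Gamma(s+1)$. We study the tail

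$$T(y)\triangleq\begin{cases}\mathbb P(\Xi\le y),&p<y<\tau_q,\\ \mathbb P(\Xi\ge y),&\tau_q\le y<1.\end{cases}$$

The answer involves two families of densities, one for the deleted coordinates and one for the retained ones:

$$g_\pm(t)=\frac{t^{s-1}e^{-at}}{Z_\pm(a)}.$$

Here $g_-$ is supported on $(0,1)$ with $a\in\mathbb R$, and $g_+$ is supported on $(1,\infty)$ with $a>0$. Write $\mu_\pm$ and $\sigma_\pm^2$ for their means and variances, and set

$$h_\pm=\frac{e^{-a}}{Z_\pm(a)},\qquad b_\pm=\frac{\mu_\pm}{\sqrt s\,\sigma_\pm},\qquad \ell_\pm=\frac{\sigma_\pm^2}{\mu_\pm|\mu_\pm-1|}.$$

For each $y\in(p,1)$, exactly one pair of parameters $(a_-,a_+)$, the *saddle point*, satisfies

$$qh_-=ph_+\triangleq\nu,\qquad \frac{p\mu_+}{q\mu_-+p\mu_+}=y.\tag{3}$$

At this pair, define the rate function

$$I_q(y)\triangleq\log\bigl(\Gamma(s)\nu\bigr)+qa_-+pa_++s\log\frac{q\mu_-+p\mu_+}{s}.\tag{4}$$

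It vanishes at $\tau_q$ and is positive elsewhere. With $\Delta=s(y-p)-\nu$ and $\ell_*=(\ell_-^{-1}+\ell_+^{-1})^{-1}$, let

$$r\triangleq\operatorname{sgn}(y-\tau_q)\sqrt{2nI_q(y)},\qquad \Lambda\triangleq n\nu\ell_*,\qquad \kappa\triangleq b_-b_+\sqrt{s(1+\Lambda)}\,\frac{r}{n\Delta}.\tag{5}$$

These are functions of $y$, and $\kappa$ extends continuously to $\tau_q$. We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail.

**Theorem 2.1.** *There are constants $C,N_0$, depending only on $s$, such that the following holds whenever $N\ge N_0$. For every $y\in(p,1)$,*

$$\left|\log\frac{T(y)}{\kappa\,\bar\Phi(|r|)}\right|\le\frac{C}{\sqrt{1+\Lambda}},\qquad\text{and}\qquad \Lambda\ge\frac NC\,e^{-Cr^2/N}.\tag{6}$$

*Without the prefactor $\kappa$, we have*

$$\left|\log\frac{T(y)}{\bar\Phi(|r|)}\right|\le C\left(\frac{1+|r|}{\sqrt N}+\frac{r^2}{N}\right).\tag{7}$$

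*Moreover, there is a standard normal variable $\zeta$, which is a function of $\Xi$, such that almost surely*

$$|r(\Xi)-\zeta|\le C\left(\frac1{\sqrt N}+\frac{|\zeta|}{N}\right).\tag{8}$$

The proof of (2) conditions on $G_{(k)}$ and applies the Berry–Esseen theorem, whose additive error hides all small probabilities. We start instead from an exact factorization of the density of $\Xi$, and keep every error multiplicative. Uniformity comes from using $\log\nu$ as the coordinate. In that coordinate the logarithm of the prefactor is Lipschitz, with a constant independent of $n$ and $k$.

The term $|\zeta|/N$ in (8) is necessary. As $\Xi\downarrow p$, the ratio $r(\Xi)/\zeta$ tends to $\sqrt{n/(n-1)}$ (Appendix A.4). Thus this term has the correct order when $k$ and $m$ are comparable.

**Corollary 2.2.** *Suppose $N\ge N_0$.*

1. *For every $\epsilon>0$, we have $\mathbb P(|\Xi-\tau_q|\ge\epsilon)\le2e^{-sn\epsilon^2}$.*
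2. *Uniformly for $(q,y)$ in compact subsets of $\{0<q<1,\ p<y<1,\ y\ne\tau_q\}$,*
$$T(y)=\bigl(1+O(n^{-1/2})\bigr)\frac{b_-b_+\sqrt{s\nu\ell_*}}{|\Delta|\sqrt{2\pi n}}\;e^{-nI_q(y)}.$$
3. *Along every sequence with $N\to\infty$, the variable $\sqrt{n/v_q}\,(\Xi-\tau_q)$ is asymptotically standard normal, where*
$$v_q=\left.\frac{\tau_q^2(1-\tau_q)^2}{s\tau_q(1-\tau_q)+\nu/(\ell_-+\ell_+)}\right|_{a_-=a_+=\omega_q}.$$

Rounding a fixed nominal pruning rate to $k/n$ changes $\tau_q$ by $O(1/n)$. Hence part 1 already implies (2) without its polynomial term.

**Example 2.3.** Take Gaussian weights and let $q\to0$. At $y=\tau_q$ we have $1-\tau_q\sim\pi q^3/6$, $\nu\sim q/2$, $\ell_-\to2/5$ and $\ell_+\to2$. Therefore $v_q\sim2\pi^2q^5/15$. Under light pruning, $\Xi$ fluctuates on the scale $q^{5/2}n^{-1/2}$, far below the scale $n^{-1/2}$ given by concentration of 1-Lipschitz functions on the sphere.

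## 3 Static Neurons with Arbitrary Weights

Now let the $G_i$ be i.i.d. positive variables with an arbitrary quantile function $Q$. Put $\tau_q=\int_q^1Q\big/\int_0^1Q$, with $\tau_q=1$ if the mean is infinite. For $q,u,y\in(0,1)$, define

$$K_q(u,\lambda)=q\log\left(\frac1q\int_0^ue^{\lambda yQ}\right)+(1-q)\log\left(\frac1{1-q}\int_u^1e^{-\lambda(1-y)Q}\right),$$

$$J_q^-(y)=\inf_u\sup_{\lambda\ge0}\{-K_q(u,\lambda)\},\qquad J_q^+(y)=\inf_u\sup_{\lambda\le0}\{-K_q(u,\lambda)\}.$$

**Theorem 3.1.** *Let $2\le k\le n-2$ and $0<y<1$. Put $E_-=(n-1)J^-_{k/(n-1)}(y)$ and $E_+=(n-1)J^+_{(k-1)/(n-1)}(y)$. Then*

$$\mathbb P(\Xi\le y)\le(1+E_-)e^{-E_-},\qquad \mathbb P(\Xi\ge y)\le(1+E_+)e^{-E_+},\tag{9}$$

*where a bound is read as zero if its exponent is infinite. If $G_1$ has no atoms and $k/n\to q\in(0,1)$, then*

$$-\tfrac1n\log\mathbb P(\Xi\le y)\to J_q^-(y),\qquad -\tfrac1n\log\mathbb P(\Xi\ge y)\to J_q^+(y).\tag{10}$$

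*For $y<\tau_q$, we always have $J_q^-(y)>0$. For $y>\tau_q$, we have $J_q^+(y)>0$ if and only if $\mathbb Ee^{tG_1}<\infty$ for some $t>0$.*

The lower tail is the one that harms a pruned neuron, and it is exponentially small for every weight distribution. The prefactor in (9) depends on $n$ only through the exponent, so the bound is informative as soon as the exponent is large.

## 4 Adaptive Neurons

We use the conditional perceptron of Koyuncu (2026, Section 3). The teacher $\mathbf t$, the training inputs and the test input $\mathbf x$ are independent standard Gaussian vectors. A rotation-equivariant rule, such as the maximum-margin rule, produces a unit student $\mathbf w$. As in the proof given there, we assume self-averaging: the cosine similarity $\mathrm{sim}(\mathbf w,\mathbf t)$ converges in probability to $\cos(\pi\epsilon_{\rm uc})$, where $0<\epsilon_{\rm uc}<1/2$.

Fix $q\in(0,1)$, and let $\widetilde{\mathbf w}_{\rm p}$ be the student pruned at rate $q$ and rescaled to unit norm. Put $v_0=\mathbf w^\top\mathbf x$ and $v_1=\widetilde{\mathbf w}_{\rm p}^\top\mathbf x$. The neuron outputs $\operatorname{sgn}v_1$ if $|v_1|\ge\lambda$, and $\operatorname{sgn}v_0$ otherwise. Its limiting fraction of saved computation is $\epsilon=2q\bar\Phi(\lambda)$. Let $\epsilon_{\rm c}$ be its limiting error, and take $\tau_q$ with $s=1/2$.

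**Theorem 4.1.** *We have $\mathrm{sim}(\widetilde{\mathbf w}_{\rm p},\mathbf t)\to\sqrt{\tau_q}\cos(\pi\epsilon_{\rm uc})$ in probability. With $A_*=1/(1-\tau_q)$,*

$$\epsilon_{\rm c}-\epsilon_{\rm uc}=\frac{\sqrt{A_*}}\pi\int_\lambda^\infty\!\!\int_0^\infty\bigl[2\Phi\bigl(t\cot(\pi\epsilon_{\rm uc})\bigr)-1\bigr]e^{-A_*(v^2+2\sqrt{\tau_q}\,vt+t^2)/2}\,dt\,dv.\tag{11}$$

*As $\epsilon\to0$, this is asymptotic to a positive constant times $\epsilon^{A_*}(\log(1/\epsilon))^{(A_*-3)/2}$.*

Koyuncu (2026, Theorem 3.1) obtains the exponent $A=1/(2(1-\rho^2))$, with $\rho=\cos(\arccos\sqrt{\tau_q}+\pi\epsilon_{\rm uc})$. In the aligned regime $\rho\ge0$, we have $A_*>2A$. For $q=0.4$ and $\epsilon_{\rm uc}=0.049$, the exponent rises from $4.46$ to about $28.3$. The exact exponent does not depend on how well the student has learned.

## 5 Conclusions

**Scope of the assumptions.** Theorem 2.1 uses the Gamma law through the independence of a sample's sum and its proportions. It requires that at least $N_0(s)$ coordinates be deleted and at least $N_0(s)$ be kept. We have not computed $C$ or $N_0$ numerically. Theorem 3.1 has no unspecified constants, but it identifies only the exponent and does not give the true prefactor. Theorem 4.1 takes $n\to\infty$ before $\epsilon\to0$.

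**Summary and outlook.** In the Gamma model, the tails of the retained energy are now determined within a constant factor, uniformly in the pruning rate and the deviation. It remains open which other weight distributions admit a formula like (6), and whether the prefactor in the lower-tail bound (9) can be made constant.

## A Proofs of Results on Static Neurons

In this appendix, $c$, $C$ and the constants implicit in $O(\cdot)$ and $\asymp$ depend only on $s$, unless stated otherwise. We enlarge $N_0$ finitely many times. We write $\mathrm{kl}(p\|y)=p\log\frac py+(1-p)\log\frac{1-p}{1-y}$.

Call a positive function on $\mathbb R$ *slow* if its logarithm is Lipschitz with a constant depending only on $s$. Positive multiples, sums, products and fixed real powers of slow functions are slow. If $F$ is slow and $j\ge0$, then $w\mapsto\int_0^1t^jF(tw)\,dt$ is slow.

### A.1 Auxiliary results on truncated Gamma laws

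We omit the subscript $\pm$ in statements that hold for both families. Define

$$x=\pm\log\mu>0,\qquad \psi=\log\Gamma(s)+s+s\log(\mu/s)-a\mu-\log Z.$$

Differentiation under the integral gives $d\mu/da=-\sigma^2$ and $d\log h/da=\mu-1$. Integrating the derivative of $t^se^{-at}$ over the support gives

$$a\mu_\pm=s\pm h_\pm.\tag{12}$$

Since $d\psi/d\mu=s/\mu-a$, it follows that

$$\frac{d\psi}{dx}=-h,\qquad \frac{dx}{d\log h}=-\ell.\tag{13}$$

**Lemma A.1.** *In each family, $h$ decreases from $\infty$ to $0$ as $x$ increases from $0$ to $\infty$. Both $b$ and $\ell$ are slow functions of $\log h$. Furthermore,*

$$b\asymp1+h,\qquad \ell\le\frac C{1+h},\qquad h\ell\ge c\ \text{ if }h\ge1,\qquad \ell_+\asymp\frac1{1+h_+},\qquad \mu_+-1\le C\sigma_+.$$

*Let $\gamma=\min(s,1)$. The density $\tilde g$ obtained by standardizing $g$ has fourth moment at most $C$ and satisfies $\int\tilde g^{1+\gamma}\le C$.*

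*Proof.* Let $X$ have density $g$. All quantities are continuous in $a$, so it suffices to examine the two ends of each parameter range.

First let $a\to\pm\infty$ in the family $g_\pm$. The density of $|a||X-1|$ is proportional to $(1\pm t/|a|)^{s-1}e^{-t}$ on its support. It converges to the standard exponential density in all moments and in $L^{1+\gamma}$. For $g_-$, the range $t>|a|/2$ contributes an exponentially small amount, because $(1+\gamma)(s-1)>-1$. Hence

$$\mu\to1,\qquad h\sim|a|,\qquad \sigma\sim|\mu-1|\sim\ell\sim1/|a|.\tag{14}$$

Next let $a\to\infty$ for $g_-$, or $a\to0$ for $g_+$. Then $aX$ is a $\mathrm{Gamma}(s,1)$ variable conditioned on an event whose probability tends to one. Its density converges in the same two senses, and

$$h\to0,\qquad \mu\sim s/a,\qquad \sigma\sim\sqrt s/a,\qquad \ell_-\sim1/a,\qquad \ell_+\to1/s.\tag{15}$$

These limits give the ranges of $x$ and $h$ and all the stated bounds. They also give $\sigma\le C|\mu-1|$.

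The derivatives of $\log\mu$, $\log|\mu-1|$ and $\log\sigma$ with respect to $\log h$ have absolute values

$$\ell,\qquad \frac{\sigma^2}{(\mu-1)^2},\qquad \frac{|\mathbb E(X-\mu)^3|}{2\sigma^2|\mu-1|}.$$

All three are bounded, so $b$ and $\ell$ are slow. ∎

**Lemma A.2.** *Uniformly over both families, for $j\ge j_0(s)$ and $|u|\le C$, the $j$-fold convolution satisfies*

$$g^{*j}(j\mu+u\sigma)=\frac{1+O(1/j)}{\sigma\sqrt{2\pi j}}.$$

*Proof.* Let $\chi$ be the characteristic function of $\tilde g$. On its support, $\tilde g$ has at most two monotone pieces. Thus $\min(\tilde g,B)$ has total variation at most $4B$, while $\int(\tilde g-B)_+\le CB^{-\gamma}$. Taking $B=|\xi|^{1/2}$ gives $|\chi(\xi)|\le C|\xi|^{-\gamma/2}$ for $|\xi|\ge1$.

The bounded fourth moment gives a small $\xi_0=\xi_0(s)>0$ such that

$$\log\chi(\xi)=-\xi^2/2+O(\xi^4)+i\,O(|\xi|^3),\qquad|\xi|\le\xi_0,$$

with both error terms real. On this interval,

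$$\operatorname{Re}\bigl[e^{-iu\xi}\chi(\xi)^j\bigr]=e^{-j\xi^2/2}+O\bigl((\xi^2+j\xi^4+j^2\xi^6)e^{-j\xi^2/4}\bigr).$$

Its integral over the interval is $\sqrt{2\pi/j}\,(1+O(1/j))$.

Iterating the standard inequality $1-|\chi(2\xi)|^2\le4(1-|\chi(\xi)|^2)$ and using the decay of $\chi$ shows that $|\chi|\le1-c$ for $|\xi|\ge\xi_0$. With the decay bound, this gives $\int_{|\xi|\ge\xi_0}|\chi|^j\le Ce^{-cj}$ for $j\ge j_0$. Fourier inversion completes the proof. ∎

### A.2 The extremes of one block

For a block of $j$ i.i.d. Gamma variables with sample mean $\bar G$, put

$$X_-=\log(\max_iG_i/\bar G),\qquad X_+=\log(\bar G/\min_iG_i).$$

**Lemma A.3.** *Uniformly in $x>0$ and $j>j_0$,*

$$\mathbb P(X_\pm\le x)=\bigl(1+O(1/j)\bigr)b_\pm e^{-j\psi_\pm}.$$

*The density of $X_+$ at $x$ is $(1+O(1/j))\,jh_+b_+e^{-j\psi_+}$. All quantities are evaluated at the parameter for which $\mu_\pm=e^{\pm x}$.*

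*Proof.* The proportions of a Gamma sample are independent of its sum. We may therefore condition on the sum being $S=j\mu$. The sample then has density $\prod_it_i^{s-1}/(c_jS^{js-1})$ on the simplex, where $c_j=\Gamma(s)^j/\Gamma(js)$. The event $X_\pm\le x$ says that every $t_i$ lies in the support of $g_\pm$. Hence

$$\mathbb P(X_\pm\le x)=\frac{Z^je^{aS}g^{*j}(S)}{c_jS^{js-1}}.$$

Lemma A.2 and Stirling's formula give the first claim.

With $S$ held fixed, $X_+=x-\log\min_it_i$. Its density at $x$ is the conditional density of $\min_it_i$ at $1$, which equals

$$\frac{jZ^{j-1}e^{a(S-1)}g^{*(j-1)}(S-1)}{c_jS^{js-1}}=jh\,\frac{g^{*(j-1)}(S-1)}{g^{*j}(S)}\,\mathbb P(X_+\le x).$$

Here $S-1=(j-1)\mu+(\mu-1)$ and $\mu_+-1\le C\sigma_+$. By Lemma A.2, the ratio of convolutions is $1+O(1/j)$. ∎

### A.3 Proof of Theorem 2.1

The proof has six steps. We write $I=I_q$, $\delta=(1+\Lambda)^{-1/2}$, and

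$$z=z(y)=\log\frac{qy}{p(1-y)}\in(0,\infty).$$

**Step 1: The saddle point.** By Lemma A.1, each $\nu>0$ determines $a_\pm$ through $h_-=\nu/q$ and $h_+=\nu/p$. The second equation of (3) says that $x_-+x_+=z$. As $\nu$ increases, $x_-+x_+$ decreases continuously and strictly from $\infty$ to $0$. So the saddle point exists and is unique.

At the saddle point, (12) gives $qa_-\mu_-+pa_+\mu_+=s$. Also $q/Z_-=\nu e^{a_-}$ and $p/Z_+=\nu e^{a_+}$. Substituting these into the definition of $\psi$ shows that (4) can be written as

$$I=s\,\mathrm{kl}(p\|y)+p\log p+q\log q+q\psi_-+p\psi_+.\tag{16}$$

Using (13) and $dy/dz=y(1-y)$, we obtain $dI/dz=\Delta$.

The pair $a_-=a_+=\omega_q$ solves (3) for $y=\tau_q$, with $\nu=\nu_0\triangleq\omega_q^se^{-\omega_q}/\Gamma(s)$. At this pair, $q\mu_-+p\mu_+=s/\omega_q$. Thus $I=0$ by (4), and $\Delta=0$ by (12). Set $w=\log(\nu_0/\nu)\in\mathbb R$. Then

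$$\frac{dz}{dw}=\ell_-+\ell_+\le C,\qquad \Delta=s(y-\tau_q)+(\nu_0-\nu).\tag{17}$$

Both terms of $\Delta$ have the sign of $w$. In particular, $I>0$ for $y\ne\tau_q$.

We also need the estimate

$$\nu_0\ell_\pm\asymp pq\qquad\text{at }w=0.\tag{18}$$

By continuity, it suffices to check the two ends of the range of $q$. As $q\to0$, we have $\omega_q\to0$, $\nu_0\sim sq$ and $\ell_\pm\asymp1$. As $q\to1$, (14) and (15) give $\nu_0\sim p\omega_q$ and $\ell_\pm\sim1/\omega_q$. This proves (18).

Since $npq\asymp N$, it follows that $\Lambda(\tau_q)\asymp N$. For every $y$, Lemma A.1 gives $\Lambda\le\min(kh_-\ell_-,mh_+\ell_+)\le CN$. Hence $\delta\ge cN^{-1/2}$.

**Step 2: An exact density.** Split the unordered sample into its first $k$ and last $m$ coordinates. Let $X_-$ refer to the first block and $X_+$ to the second. Let $Y\sim\mathrm{Beta}(ms,ks)$ be the second block's share of the total. The variables $X_-$, $X_+$ and $Y$ are independent.

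The logarithm of the ratio of the second block mean to the first is $z(Y)$. So the first block consists of the $k$ smallest coordinates exactly when $X_-+X_+<z(Y)$, and then $\Xi=Y$. By exchangeability, $z(\Xi)$ has density

$$f(z)=\binom nk\frac{y^{ms}(1-y)^{ks}}{B(ms,ks)}\,H(z),\qquad H(z)\triangleq\mathbb P(X_-+X_+<z).$$

Let $\Psi$ be the value of $k\psi_-+m\psi_+$ at the saddle point. Stirling's formula and (16) give

$$f(z)=\bigl(1+O(1/N)\bigr)\frac{\sqrt s}{2\pi}\,e^{-nI}\,e^\Psi H(z).\tag{19}$$

**Step 3: A uniform Laplace estimate.** Fix $z$, and let $b^\circ$ be the value of $b_-b_+$ at the saddle point. In this step only, let $x$ range over $(0,z)$. Evaluate quantities with subscript $+$ at $x$, and those with subscript $-$ at $z-x$. The numbers $\Psi$, $\Lambda$ and $\delta$ keep their saddle point values.

Put $D(x)=k\psi_-+m\psi_+-\Psi$. Its derivative $D'=kh_--mh_+$ is increasing, so $D$ attains its minimum $0$ at the saddle point. By Lemma A.3,

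$$e^\Psi H(z)=\bigl(1+O(1/N)\bigr)\int_0^zb_-b_+\,mh_+\,e^{-D}\,dx.\tag{20}$$

Change variables to $\eta=\log(kh_-/(mh_+))$, which increases from $-\infty$ to $\infty$ and vanishes at the saddle point. By (13), $dx/d\eta=\ell_*$ and $|d\log h_\pm/d\eta|\le1$. Therefore $b_-b_+$ and $L\triangleq mh_+\ell_*$ are slow functions of $\eta$. Moreover, $L(0)=\Lambda$ and $dD/d\eta=L(e^\eta-1)$.

For $|\eta|\le1$, it follows that $D=\frac12\Lambda\eta^2e^{O(|\eta|)}$. The integrand in the variable $\eta$ is then

$$b^\circ\Lambda\Bigl[e^{-\Lambda\eta^2/2}+O\bigl((|\eta|+\Lambda|\eta|^3)e^{-c\Lambda\eta^2}\bigr)\Bigr].$$

Since $\Lambda\int_{|\eta|>1}e^{-\Lambda\eta^2/2}d\eta\le2$, this range contributes $b^\circ(\sqrt{2\pi\Lambda}+O(1))$ for every $\Lambda>0$.

For the remaining range, we first show that

$$b_-b_+\le Cb^\circ e^{CD/N}\qquad\text{on }(0,z).\tag{21}$$

Move away from the saddle point in either direction. One of $h_\pm$ decreases. Call the other one $h$, its initial value $h^\circ$, and its block size $j\in\{k,m\}$. Then $|D'|\ge j(h-h^\circ)$. Once $h\ge2(1+h^\circ)$, Lemma A.1 gives

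$$\frac{dD}{d\log h}=|D'|\,\ell\ge\frac{jh\ell}2\ge cN.$$

Hence $h\le2(1+h^\circ)e^{CD/N}$ throughout, and (21) follows from $b_\pm\asymp1+h_\pm$.

For $|\eta|\ge1$, the identity $D'=mh_+(e^\eta-1)$ gives $mh_+\le2|D'|$. For $N\ge N_0$, this range therefore contributes at most $Cb^\circ\int|D'|e^{-D/2}dx\le4Cb^\circ$. We conclude that

$$\frac{e^\Psi H(z)}{b^\circ\sqrt{2\pi(1+\Lambda)}}=1+O(\delta).$$

Also, $H(z)$ is at least the probability that both $X_\pm$ lie below the saddle point values $x_\pm$. By Lemma A.3, this gives $e^\Psi H(z)\ge b^\circ/2$. So the last ratio is at least $c\delta$. The two estimates together show that it equals $e^{O(\delta)}$.

Substitute this into (19) and use $dr/dz=n\Delta/r$. The density of $r(\Xi)$ is

$$\kappa\,\varphi(r)\,e^{O(\delta)}.\tag{22}$$

**Step 4: The prefactor varies slowly.** From now on, all quantities are evaluated at the saddle point, and primes denote derivatives in $w$. By Lemma A.1, the functions $b_\pm$, $\ell_\pm$, $\Lambda$ and $\delta$ are slow in $w$. By (17), so is $y(1-y)$. Hence

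$$\Delta'=sy(1-y)(\ell_-+\ell_+)+\nu$$

is slow. The closure properties now show in turn that

$$\frac\Delta w=\int_0^1\Delta'(tw)\,dt,\qquad F\triangleq\frac{I'}w=(\ell_-+\ell_+)\frac\Delta w,\qquad \frac I{w^2}=\int_0^1tF(tw)\,dt$$

are slow. Thus $r/w$ and $\kappa$ are slow.

By (17), $|\Delta|\ge\max(\nu,\nu_0)(1-e^{-|w|})$. By Lemma A.1, $\ell_+\asymp1/(1+\nu/p)$. The function $t\mapsto t/(1+t/p)$ is increasing, so (18) yields

$$|I'|\ge c\min(1,|w|)\frac{\max(\nu,\nu_0)}{1+\nu/p}\ge c\min(1,|w|)\frac{\nu_0}{1+\nu_0/p}\ge c\,pq\min(1,|w|).$$

In particular, $r$ is an increasing bijection from $(p,1)$ onto $\mathbb R$.

We have $dw/dr=|r|/(n|I'|)$. For $|w|\ge1$, this is at most $C|r|/N$. For $|w|\le1$, slowness gives $I\asymp w^2F$, so $dw/dr\asymp(nF)^{-1/2}\le CN^{-1/2}$. Thus

$$\frac{dw}{dr}\le C\left(\frac1{\sqrt N}+\frac{|r|}N\right),\qquad |w|\le C\left(\frac{|r|}{\sqrt N}+\frac{r^2}N\right).\tag{23}$$

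Since $\Lambda\ge cNe^{-C|w|}$, this proves the second inequality in (6).

**Step 5: Integrating the density.** Suppose $r\ge0$. Let $R$ be a standard normal variable conditioned to exceed $r$, and put $V=(R^2-r^2)/2$. Because $e^{t^2/2}\bar\Phi(t)$ is decreasing, $\mathbb P(V>v)\le e^{-v}$. Also $R-r\le\sqrt{2V}\le1+V$. So (23) gives

$$|w(R)-w(r)|\le CN^{-1/2}(1+V).$$

Both $\log\kappa$ and $\delta$ are Lipschitz in $w$, the latter because it is slow and at most one. Integrating (22), we obtain

$$T(y)=\kappa\,\bar\Phi(r)\;\mathbb E\exp\Bigl(O\bigl(\delta+N^{-1/2}(1+V)\bigr)\Bigr),$$

where $\kappa$ and $\delta$ are evaluated at $y$. For $N\ge N_0$, the expectation is $e^{O(\delta)}$, since $\delta\ge cN^{-1/2}$. The same argument treats the lower tail when $r\le0$. This proves (6).

**Step 6: The Gaussian coupling.** At $y=\tau_q$, Step 5 applies to both tails, and they sum to one. Hence $\log\kappa(\tau_q)=O(N^{-1/2})$. By the Lipschitz bounds, $|\log\kappa|+\delta\le C(N^{-1/2}+|w|)$ everywhere. Together with (6) and (23), this proves (7).

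Let $\zeta=\Phi^{-1}(F_\Xi(\Xi))$, where $F_\Xi$ is the distribution function of $\Xi$. Write $r=r(\Xi)$ and $d=N^{-1/2}+|r|/N$. By (7), almost surely,

$$\bigl|\log\bar\Phi(\zeta\operatorname{sgn}r)-\log\bar\Phi(|r|)\bigr|\le C(1+|r|)d.$$

On the interval of radius $(1+|r|)/2$ around $|r|$, the derivative of $-\log\bar\Phi$ is at least $c(1+|r|)$. For $N\ge N_0$, this radius exceeds $Cd/c$. Monotonicity therefore gives $|\zeta-r|\le Cd/c$. Substituting $|r|\le|\zeta|+|\zeta-r|$ into $d$ and absorbing the last term proves (8). ∎

### A.4 Proof of Corollary 2.2, and the endpoint of (8)

By (17), $|dI/dy|=|\Delta|/(y(1-y))\ge4s|y-\tau_q|$. Hence $I\ge2s(y-\tau_q)^2$. For $N\ge N_0$, (7) gives

$$T(y)\le\tfrac12e^{-r^2/2}e^{(1+r^2)/4}\le e^{-nI/2}.$$

Adding the two tails proves part 1.

In part 2, we have $\Lambda\asymp n$ and $r^2\asymp n$, with constants depending on the compact set. Substitute $\bar\Phi(|r|)=(1+O(r^{-2}))\varphi(r)/|r|$ into (6).

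For part 3, the function $dy/dw=y(1-y)(\ell_-+\ell_+)$ is slow, and hence so is $(y-\tau_q)/r$. Since $d^2I/dz^2=sy(1-y)+\nu/(\ell_-+\ell_+)$, this ratio equals $\sqrt{v_q/n}$ at $w=0$. Therefore $\sqrt{n/v_q}\,(\Xi-\tau_q)=r(\Xi)e^{O(|w(\Xi)|)}$. The claim follows from (8) and (23). ∎

Finally, fix $n$ and $k$, and let $y\downarrow p$, so that $\nu\to\infty$. By (14), $\nu(\ell_-+\ell_+)\to1$, which gives $I\sim\log\nu$. Also $b_-b_+\asymp\nu^2$, $|\Delta|\sim\nu$ and $\Lambda\asymp1$, with constants now depending on $n$ and $k$. Hence $\log\kappa\sim I$, and (6) gives $-\log T\sim(n-1)I$. Since $\zeta^2\sim-2\log T$ and $r^2=2nI$, we obtain $r/\zeta\to\sqrt{n/(n-1)}$.

## B Proof of Theorem 3.1

Write $G_i=Q(U_i)$ with $U_i$ i.i.d. uniform on $(0,1)$. Let $S_-$ and $S_+$ be the deleted and retained sums. Then $\Xi\le y$ means $yS_--(1-y)S_+\ge0$.

**Step 1: The finite-sample bound.** This inequality persists when $G_{(k+1)}$ is removed from $S_+$. Given $U_{(k+1)}=u$, the other points form $k$ independent uniforms on $(0,u)$ and $m-1$ independent uniforms on $(u,1)$. With $q'=k/(n-1)$, the density of $U_{(k+1)}$ is

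$$\beta(u)=\beta_{\max}\Bigl(\frac u{q'}\Bigr)^k\Bigl(\frac{1-u}{1-q'}\Bigr)^{m-1},$$

where $\beta_{\max}$ is its maximum. For every $\lambda\ge0$, Markov's inequality gives

$$\beta(u)\,\mathbb P(\Xi\le y\mid U_{(k+1)}=u)\le\beta_{\max}e^{(n-1)K_{q'}(u,\lambda)}.$$

Optimize $\lambda$ separately for each $u$, and put $V=\log(\beta_{\max}/\beta(U_{(k+1)}))$. Then

$$\mathbb P(\Xi\le y)\le\int_0^1\min\{\beta(u),\beta_{\max}e^{-E_-}\}\,du=\mathbb E\min\{1,e^{V-E_-}\}.$$

The density $\beta$ is log-concave. On each side of its mode, the distance to the mode is therefore a concave function of $V$. Hence the density of $V$ is $e^{-v}$ times a nonincreasing function, and $V$ is stochastically smaller than a standard exponential variable. For the latter, the expectation above equals $(1+E_-)e^{-E_-}$.

For the upper tail, remove $G_{(k)}$ from $S_-$, condition on $U_{(k)}$, and use $\lambda\le0$. This proves (9).

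**Step 2: Semicontinuity and positivity.** For fixed $\lambda$, the function $-K_q(u,\lambda)$ is either continuous in $(q,u)$ or identically $-\infty$. Its supremum over either half-line is therefore lower semicontinuous. This supremum is at least $-K_q(u,0)=\mathrm{kl}(q\|u)$, which diverges as $u\to0$ or $u\to1$, locally uniformly in $q$. So the infima defining $J_q^\pm$ are attained and are lower semicontinuous in $q$. By (9), the lower limits in (10) are at least the claimed values.

If $J_q^\pm(y)=0$, the minimizer must be $u=q$. We have $K_q(q,0)=0$, and the right derivative in $\lambda$ at $0$ is

$$y\int_0^qQ-(1-y)\int_q^1Q.$$

For $y<\tau_q$ this is negative, possibly $-\infty$, so $J_q^-(y)>0$. If $G_1$ has an exponential moment, the same expression is the left derivative. It is positive for $y>\tau_q$, so $J_q^+(y)>0$. If there is no exponential moment, then $K_q=+\infty$ for all $\lambda<0$, and $J_q^+(y)=0$.

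**Step 3: The matching lower bound on the probability.** Fix $u$. Exactly $k$ of the $U_i$ lie below $u$ with probability $e^{-n\,\mathrm{kl}(q\|u)+o(n)}$. Given this event, $\Xi\le y$ becomes

$$\sum_{i\le k}W_{1,i}+\sum_{i\le m}W_{2,i}\ge0.$$

The summands are independent copies of $W_1=yQ(\mathrm{Unif}(0,u))$ and $W_2=-(1-y)Q(\mathrm{Unif}(u,1))$. For the upper tail, reverse the signs of both variables.

Let $M_i$ be the logarithmic moment generating function of $W_i$, and let $M_i^*$ be its convex conjugate. Cramér's theorem on $\mathbb R$ needs no moment assumption (Dembo and Zeitouni, 1998, Theorem 2.2.3). It says that the mean of $j$ copies of $W_i$ lies in any given neighborhood of $\alpha$ with probability at least $e^{-jM_i^*(\alpha)-o(j)}$. Hence the conditional probability decays at exponential rate at most

$$\inf\{qM_1^*(\alpha_1)+pM_2^*(\alpha_2):q\alpha_1+p\alpha_2>0\}.\tag{24}$$

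We claim that (24) equals $\sup_{\lambda\ge0}\{-qM_1(\lambda)-pM_2(\lambda)\}$. If (24) is finite, Slater's condition holds. The claim is then Lagrange duality together with $M_i^{**}=M_i$.

Suppose (24) is infinite. Each $M_i^*$ is finite in the interior of the convex hull of the support of $W_i$. So the essential suprema $\alpha_i$ of the $W_i$ are finite and satisfy $q\alpha_1+p\alpha_2\le0$. As there are no atoms, $M_i(\lambda)-\lambda\alpha_i\to-\infty$ when $\lambda\to\infty$. Thus the supremum is infinite too.

Adding $\mathrm{kl}(q\|u)$ to this supremum gives the supremum of $-K_q(u,\cdot)$ over the appropriate half-line. Taking the infimum over $u$ proves (10). ∎

## C Proof of Theorem 4.1

The law of $(\mathbf w,\mathbf t)$ is invariant under simultaneous rotations. Thus $\mathbf w$ is uniform on the sphere, and Corollary 2.2 gives $\mathbf w^\top\widetilde{\mathbf w}_{\rm p}\to\sqrt{\tau_q}$ in probability. Write

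$$\mathbf t/\|\mathbf t\|=R\,\mathbf w+\sqrt{1-R^2}\,\mathbf u,\qquad R=\mathrm{sim}(\mathbf w,\mathbf t).$$

Given $(\mathbf w,R)$, the vector $\mathbf u$ is uniform on the unit sphere of $\mathbf w^\perp$. The pruned student depends only on $\mathbf w$, so $\mathbb E(\mathbf u^\top\widetilde{\mathbf w}_{\rm p})^2\le1/(n-1)$. This proves the formula for the overlap.

It also shows that $(v_0,v_1,\mathbf u^\top\mathbf x)$ converges in law to a centered Gaussian vector with unit variances. The first two coordinates have correlation $\sqrt{\tau_q}$, and the third is independent of them. In the limit, given $(v_0,v_1)$, the teacher agrees with $\operatorname{sgn}v_0$ with probability $\Phi(|v_0|\cot(\pi\epsilon_{\rm uc}))$.

Early exit changes the decision exactly when $|v_1|\ge\lambda$ and $v_0v_1<0$. On that event, it raises the conditional error by $2\Phi(|v_0|\cot(\pi\epsilon_{\rm uc}))-1$. Integrating over the two symmetric regions gives (11).

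As $v\to\infty$, rescale $t$ by $1/v$ and apply dominated convergence. The inner integral in (11) is asymptotic to a positive constant times $v^{-2}e^{-A_*v^2/2}$. Hence (11) is asymptotic to a positive constant times $\lambda^{-3}e^{-A_*\lambda^2/2}$. Finally, $\epsilon=2q\bar\Phi(\lambda)$ gives $e^{-\lambda^2/2}\sim\sqrt{\pi/2}\,\lambda\epsilon/q$ and $\lambda^2\sim2\log(1/\epsilon)$. Substitution completes the proof. ∎

## D Related Work

**Pruning and concentration.** The Gamma model, the conditional perceptron and the questions studied here come from Koyuncu (2026). The variable $1-\Xi$ is an ordinate of the empirical Lorenz curve. Its law of large numbers and central limit theorem at fixed $q$ go back to Goldie (1977). For $s=1/2$, the variable $\sqrt\Xi$ is a 1-Lipschitz function on the sphere. Aubrun, Jenkinson and Szarek (2024) bound the probability that such a function deviates from its mean by $t$ by $e^{-nt^2/2}$. Exponential decay alone is therefore not new for Gaussian weights.

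**Trimmed sums.** The closest sharp results concern trimmed means. Helmers et al. (2004) obtain saddlepoint approximations at fixed trimming fractions. For vanishing fractions, Gribkova and Helmers (2011) prove Berry–Esseen bounds and Edgeworth expansions, and Gribkova (2016) proves moderate deviation results. We know of no earlier estimate for (1) with relative error controlled uniformly over both the trimming fraction and the entire support.

**Large deviations.** Asymptotic exponents for trimmed means appear in Groeneboom, Oosterhoff and Ruymgaart (1979) and in Duffy, Macci and Torrisi (2011). The limits (10) are of the same kind. The upper-tail event is a convex constraint on the empirical measure, so the inequality of Csiszár (1984) already bounds it without a prefactor. The lower-tail event is not convex, and the main content of Theorem 3.1 is its finite-sample bound. That self-normalization can replace moment assumptions is a phenomenon known from Shao (1997).

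**Techniques.** Saddlepoint approximation is due to Daniels (1954), and Jensen (1988) studies its uniformity for sums. The conditioned-sum representation in Lemma A.3 follows Levin (1981) and Butler and Sutton (1998). The signed root $r$ is a classical normalizing transformation (Barndorff-Nielsen, 1986). Inequality (8) is a quantile coupling in the style of Tusnády's inequality (Carter and Pollard, 2004). Appendix B conditions on an order statistic, as in Koyuncu (2026), and uses a standard level-set property of log-concave densities (Lovász and Vempala, 2007).
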